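# Temporal Answer Sets with Two-Way Rules: an Exact Translation to ASP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giordano, Martelli and Theseider Dupré translate temporal action theories into Answer Set Programming (ASP), so that answer sets describe the extensions which can be represented as $k$-loops. Their translation requires that no law makes a state depend on its successor. In this paper we remove this restriction. For every domain description $D$ with nondisjunctive temporal rules, and every bound $k$, we define a ground normal program whose answer sets are in bijection with the $k$-loops of $D$. Its size is $2^w(k+1)|D|^{O(1)}$, where the width $w$ is zero unless some positive recursion is nonlinear and runs in both directions of time. A polynomial time translation for all domain descriptions would imply NP = PSPACE. We also prove that bounded model checking is complete at a bound $2^{O(N\log N)}$, where $N$ is linear in the number of fluents and in the length of the temporal constraints. This bound is tight up to the constant in the exponent.

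**Keywords:** Answer Set Programming, Temporal Logic, Bounded Model Checking.

## 1 Introduction

Temporal extensions of logic programming combine a nonmonotonic description of actions with requirements on infinite executions. Bounded model checking is a convenient way of reasoning in such languages. It looks for an execution consisting of states $0,\dots,k$ followed by a jump back to one of them, and this search can be left to an ASP solver (Heljanko and Niemelä 2003).

Giordano, Martelli and Theseider Dupré (2013) develop this approach for action theories constrained by formulas of Dynamic Linear Time Temporal Logic (DLTL). They define temporal answer sets for rules that freely combine literals about the current state and the next one. Their main result, the correspondence between temporal answer sets and the answer sets of a translation, covers only a part of these rules: a state may depend on its predecessor, but not on its successor. The complete method of Giordano et al. (2015) concerns the same action language, and the restriction is still in place in Giordano et al. (2021). Rules in both directions can be handled by automata (Eiter and Šimkus 2009; Cabalar and Demri 2011), at a cost that is in general at least exponential in the whole theory.

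In this paper we extend the correspondence to all the rules for which temporal answer sets were defined. The bound $k$ is preserved, so shortest counterexamples are found, and the size of the translation is linear in $k$. The main step is to show that the minimality of an infinite periodic model can be checked on a number of copies of its loop that does not depend on $k$. This number is polynomial when each positive recursion is linear or has cycles in only one direction of time. Otherwise it has a further factor $2^w$, where $w$ counts the literals that a single recursion passes on to the next state.

We then show that this many copies are needed, up to a polynomial factor, and we give conditional lower bounds for arbitrary translations. We also determine how large $k$ must be for the method to be complete.

Section 2 recalls temporal answer sets. Section 3 discusses two-way rules and defines the width. Section 4 presents the translation, Section 5 deals with completeness, and Section 6 with lower bounds. Section 7 contains conclusions and related work. The proofs are in the appendices.

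## 2 Temporal answer sets and $k$-loops

We follow Giordano et al. (2013), identifying each prefix of an action sequence with its length. Let $\Sigma$ be a finite nonempty set of actions and $\mathcal P$ a finite set of fluents. The *simple literals* are $f$ and $\neg f$, for $f\in\mathcal P$. The *temporal literals* are $\bigcirc l$ and $[a]l$, for $l$ simple and $a\in\Sigma$.

An *interpretation* $(\sigma,S)$ consists of an action sequence $\sigma=a_0a_1\dots$ and a set $S$ of *atoms* $(l,t)$, with $l$ simple and $t\in\mathbb N$. Its state at time $t$ is $S_t=\{l:(l,t)\in S\}$. It is *consistent* if each state contains at most one of $f,\neg f$ for each $f$, and *total* if each state contains at least one.

DLTL formulas (Henriksen and Thiagarajan 1999) are built from $\top$ and the fluents by $\neg$, $\vee$ and $\mathcal U^\pi$, where $\pi$ is a regular expression over $\Sigma$. They are evaluated on consistent total interpretations. The formula $\beta\,\mathcal U^\pi\gamma$ holds at $t$ if, for some $h\ge t$, the word $a_t\dots a_{h-1}$ matches $\pi$, $\gamma$ holds at $h$, and $\beta$ holds at $t,\dots,h-1$.

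A *domain description* $D=(\Pi,\mathcal C)$ has a finite set $\mathcal C$ of DLTL constraints and a finite set $\Pi$ of rules of the forms

$$l_0\leftarrow l_1,\dots,l_m,\ not\ l_{m+1},\dots,\ not\ l_n \tag{1}$$

$$\Box(t_0\leftarrow t_1,\dots,t_m,\ not\ t_{m+1},\dots,\ not\ t_n). \tag{2}$$

The $l_i$ are simple literals and the $t_i$ are simple or temporal literals. A head may also be $\bot$ or, in (2), $[a]\bot$. Rules (1) are *initial laws*. We do not require the laws that complete the initial state, although they may be included. The length $|D|$ includes $\Sigma$ and $\mathcal P$.

Given $\sigma$, the *instance* of a rule at time $t$ is obtained by replacing $l$ with $(l,t)$, both $\bigcirc l$ and $[a_t]l$ with $(l,t+1)$, and $[a]l$ with $\top$ when $a\ne a_t$. We read $(\bot,t)$ as $\bot$. Initial laws have an instance at time 0 only.

**Definition 1.** A consistent interpretation $(\sigma,S)$ is a *temporal answer set* of $\Pi$ if $S$ is an answer set of the program consisting of all the instances. That is, $S$ satisfies all the instances, and each atom of $S$ has a finite derivation from their Gelfond–Lifschitz reduct. An *extension* of $D$ is a total temporal answer set of $\Pi$ in which the formulas of $\mathcal C$ hold at time 0.

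**Definition 2.** A *$k$-loop* consists of actions $a_0,\dots,a_k$, states $S_0,\dots,S_k$ and an index $j$ with $0\le j\le k$. Its *period* is $p=k+1-j$. Its *unfolding* is the interpretation obtained by setting $a_{t+p}=a_t$ and $S_{t+p}=S_t$ for $t\ge j$. It is a *$k$-loop of $D$* if its unfolding is an extension of $D$.

Theorem 1 and Corollary 1 of Giordano et al. (2013) have to be read as statements about $k$-loops in this sense. Periodicity of $\sigma$ alone is not enough, as a single nondeterministic action can produce an aperiodic sequence of states.

## 3 Action theories with two-way rules

In the laws translated by Giordano et al., a temporal literal can occur in the body only if the head has the same modality. We call such laws *one-way*. General rules also allow conclusions about earlier states.

**Example 1.** A wet floor reveals a leaking pipe, and a leak can start or stop only when the pipe is serviced:

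$$\Box(leak\leftarrow wet)\qquad\qquad \Box(\neg leak\leftarrow not\ leak)$$

$$\Box(\bigcirc leak\leftarrow leak,\ not\bigcirc serviced)\qquad \Box(leak\leftarrow\bigcirc leak,\ not\bigcirc serviced).$$

An observation is propagated in both directions. By minimality, the last two rules cannot justify a leak on their own.

**Example 2.** Neither of the two obvious translations works for general rules. The rules $\Box g$ and $\Box(f\leftarrow\bigcirc g)$ make $f$ and $g$ always true. If they are instantiated on states $0,\dots,k+1$, then $f$ is not derived in the last state. That state differs from all the previous ones, and no loop is found.

Instantiating the rules on the loop itself is unsound. On a loop with one state, the initial law $f$ and the rule $\Box(\bigcirc g\leftarrow f)$ would make both fluents always true. In the temporal answer set, $f$ holds only at time 0 and $g$ only at time 1.

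It is convenient to compile the action modalities and the constraints away. A *basic program* over a finite set of *symbols* consists of initial laws and of *guarded rules* $a:H\leftarrow B$. The literals of a guarded rule have the form $q$ or $\bigcirc q$, for a symbol $q$. Default negation is allowed in $B$, and $H$ may be $\bot$. The rule has an instance at the times $t$ such that $a_t=a$. We write $\Box(H\leftarrow B)$ for its copies under all guards. A $k$-loop of a basic program is one whose unfolding is an answer set of the instances.

The basic program $\hat D$ treats $f$ and $\neg f$ as unrelated symbols, and contains the following rules.

- For each action $a$ and each rule (2), it contains the rule with guard $a$ obtained by replacing $[a]$ with $\bigcirc$, replacing $[b]l$ with $\top$ for $b\neq a$, and simplifying. Initial laws are unchanged.
- For each fluent $f$, it contains $\Box(\bot\leftarrow f,\neg f)$ and $\Box(\bot\leftarrow not\ f,\ not\ \neg f)$.
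- Each subformula $\beta$ of a constraint has a new symbol $s_\beta$. The Boolean cases are defined by $\Box s_\top$, $\Box(s_f\leftarrow f)$, $\Box(s_{\neg\beta}\leftarrow not\ s_\beta)$, $\Box(s_{\beta\vee\gamma}\leftarrow s_\beta)$ and $\Box(s_{\beta\vee\gamma}\leftarrow s_\gamma)$.
- For $\delta=\beta\,\mathcal U^\pi\gamma$, we take an $\epsilon$-free automaton for $\pi$ with $O(|\pi|)$ states, and a new symbol $u_{\delta,z}$ for each state $z$. The rules are $\Box(s_\delta\leftarrow u_{\delta,z})$ for $z$ initial, $\Box(u_{\delta,z}\leftarrow s_\gamma)$ for $z$ final, and $a:u_{\delta,z}\leftarrow s_\beta,\bigcirc u_{\delta,z'}$ for each transition $(z,a,z')$.
- For each $\alpha\in\mathcal C$, it contains the initial law $\bot\leftarrow not\ s_\alpha$.

**Proposition 1.** *Deleting the new symbols gives a bijection from the answer sets $(\sigma,S)$ of $\hat D$ to the extensions of $D$, and from the $k$-loops of $\hat D$ to those of $D$.*

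The *dependency graph* of $\hat D$ has an edge from the symbol in the head of each rule to the symbol of each positive body literal. Rules with head $\bot$ give no edges. The *weight* of an edge is $1$ if only the body literal has $\bigcirc$, it is $-1$ if only the head has $\bigcirc$, and it is $0$ otherwise. By *component* we mean a strongly connected component. A positive body literal is *recursive* if its symbol is in the component of the head.

**Definition 3.** A component $Q$ is *critical* if:

1. it contains a cycle of positive weight;
2. it contains a cycle of negative weight; and
3. some rule with head in $Q$ has at least two recursive literals.

Let $F_Q$ be the set of the origins of the edges of weight $-1$ inside $Q$. The *width* $w$ of $D$ is the maximum of $|F_Q|$ over the critical components, or 0 if there are none.

One-way laws give no edge of weight 1, and constraints give no edge of weight $-1$. The symbols for constraints do not share components with fluent literals. Hence all the domain descriptions translated by Giordano et al. have width 0.

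The rules of Example 1 also have width 0, since their recursion is linear. Adding $\Box(\bigcirc corroded\leftarrow leak)$ and $\Box(\bigcirc leak\leftarrow leak,corroded)$ makes the width 2.

## 4 Translation to ASP

The translation guesses a $k$-loop and checks that its unfolding satisfies the rules. It then derives the states $0,\dots,k+1$ again, allowing derivations to pass through further copies of the loop. The number of copies for a component $Q$ is determined by its *depth*:

$$d_Q=\begin{cases}0&\text{if no edge inside $Q$ has weight 1,}\\ 2^{|F_Q|}\,|Q|&\text{if $Q$ is critical,}\\ 2|Q|^2&\text{otherwise.}\end{cases}$$

The ground program $tr_k(D)$ has four parts.

**(T1) Guessing the loop.** For $0\le i\le k$, the atoms $holds(q,i)$, $occurs(a,i)$ and $in(i)$ are chosen freely, by pairs of rules $x\leftarrow not\ x'$ and $x'\leftarrow not\ x$. Constraints impose exactly one action for each $i$. We add the following rules, where $1\le i\le k$:

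$$\leftarrow not\ in(k)\qquad\qquad \leftarrow in(i-1),\ not\ in(i)$$

$$loop(0)\leftarrow in(0)\qquad\qquad loop(i)\leftarrow in(i),\ not\ in(i-1).$$

Thus $loop(j)$ holds for exactly one $j$, and $in(i)$ holds iff $i\ge j$.

A *step* is a pair $(i,i+1)$ with $i<k$, or a pair $(k,i')$ with $0\le i'\le k$. Given a guard $a$ and a step $(i,i')$, let $G$ consist of $occurs(a,i)$ and, if $i=k$, of $loop(i')$.

**(T2) Satisfying the rules.** Each rule $a:H\leftarrow B$ of $\hat D$ and each step $(i,i')$ give the constraint $\leftarrow G,\,B,\,not\ H$. Here $q$ is replaced by $holds(q,i)$ and $\bigcirc q$ by $holds(q,i')$. We omit $not\ H$ if $H=\bot$.

**(T3) Deriving atoms.** Take a rule $a:H\leftarrow B$ with head in $Q$, a step $(i,i')$, and $0\le m\le d_Q+1$. Let $m'=m$ if $i<k$, and $m'=m+1$ if $i=k$. We include the rule $H\leftarrow G,B$, adding $in(i)$ to the body if $m>0$. In the head and in the recursive literals, $q$ is replaced by $der(q,m,i)$ and $\bigcirc q$ by $der(q,m',i')$. The other literals are replaced as in (T2).

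In (T2) and (T3), initial laws are translated once, with $i=m=0$ and without $G$.

**(T4) Checking the first states.** For each symbol $q$ and $0\le i\le k$:

$$\leftarrow holds(q,i),\ not\ der(q,0,i)\qquad\quad \leftarrow loop(i),\ holds(q,i),\ not\ der(q,1,i).$$

**Theorem 1.** *Let $D$ be a domain description with arbitrary rules of the forms (1) and (2), let $w$ be its width, and let $k\ge0$.*

1. *Reading off the predicates $occurs$, $holds$ and $loop$ gives a bijection from the answer sets of $tr_k(D)$ to the $k$-loops of $D$.*
2. *The program $tr_k(D)$ has at most $2^w(k+1)|D|^{O(1)}$ occurrences of literals.*

The proof is in Appendix A. The atom $der(q,m,i)$ says that $(q,i+mp)$ is derivable. By periodicity, if the states up to $k+1$ are derivable then all the states are. Derivations of these first states may go far into the future. However, the effect of the future is summarized by a function from the subsets of $F_Q$ to the subsets of $Q$. Each additional copy of the loop either enlarges this function or leaves it unchanged forever, and this bounds the number of useful copies.

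**Corollary 1.** *For domain descriptions of width $O(\log|D|)$, the translation has size $(k+1)|D|^{O(1)}$. This includes every $D$ in which each component fails at least one of the conditions of Definition 3.*

## 5 Completeness of bounded model checking

To verify a property $\alpha$, we add $\neg\alpha$ to $\mathcal C$, which does not change the width, and we increase $k$. By Theorem 1, the first answer set found is a shortest looping counterexample. The next result says when the search can stop. Let $N$ be the number of symbols of $\hat D$, that is, $2|\mathcal P|$ plus a number linear in the length of the constraints.

**Theorem 2.**

1. *If $D$ has an extension, then $tr_k(D)$ has an answer set for some $k<3^N(N+2)!$.*
2. *For each $n\ge2$ there is a domain description with $2n$ fluents, $O(n^2)$ actions, $O(n^3)$ rules and no constraints, which has an extension but has no $k$-loop with $k<n!-1$.*

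The proof is in Appendix B. With one-way laws and no constraints, a loop can be closed at the first repeated state, so $k<4^n$ suffices for $2n$ fluents. Item 2 shows that this fails for general rules. Two occurrences of a state may differ in the order in which their literals have to be derived.

## 6 The size of translations

A *bounded translation* is any algorithm that maps $D$ and $k$, given in binary, to a ground normal program which has an answer set iff $D$ has a $k$-loop. This asks less than Theorem 1 provides. Running times refer to random access machines.

A *machine with $n$ bits of memory* is a Boolean circuit that maps $x\in\{0,1\}^n$ to a new value of $x$ and a stop bit. It *halts* if, when it is iterated from $0^n$, the stop bit is eventually 1.

**Theorem 3.** *Let $0<\varepsilon<1$. The following statements hold even for domain descriptions with one action, no constraints and no default negation.*

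1. *For arbitrarily large $w$, there is a $D$ of width $w$ for which $tr_0(D)$ becomes incorrect if the depth of the critical component is taken below $2^w/(8w^2)-2$.*
2. *Deciding whether $D$ has a 0-loop is PSPACE-hard. Hence a bounded translation running in time polynomial in $|D|+k$ implies NP = PSPACE.*
3. *Suppose a bounded translation runs in time $2^{(1-\varepsilon)w}|D|^{O(1)}$ for $k=0$. Then halting of machines of size $s$ with $n$ bits of memory is in nondeterministic time $2^{(1-\varepsilon)n}s^{O(1)}$.*
4. *Suppose that, for some rational $\gamma\ge0$, a bounded translation runs in time $(2^w(k+1))^{1-\varepsilon}|D|^{O(1)}$ on the inputs with $k+1=2^{\lfloor\gamma w\rfloor}$. Then unsatisfiability of Boolean circuits of size $s$ with $v$ inputs is in nondeterministic time $2^{(1-\varepsilon)v}s^{O(1)}$.*

The proof is in Appendix C. Item 1 is an unconditional bound for our method, whereas the bounds for arbitrary translations are conditional. With $\gamma=1$, item 4 applies to any attempt to replace the product $2^w(k+1)$ by a sum. Its conclusion concerns arbitrary circuits, not only the CNF formulas of bounded clause length in the nondeterministic strong exponential time hypothesis of Carmosino et al. (2016).

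## 7 Conclusions and related work

We have given an exact translation of $k$-loops into ASP for the full rule language of temporal answer sets, together with a bound at which bounded model checking is complete. We have not considered disjunctive heads, and we have not evaluated the translation experimentally.

The closest work is that of Giordano et al. (2013), whose correspondence for one-way laws is a special case of Theorem 1. Our rules for until formulas are their definition of the predicate $sat$, written as temporal rules; that definition extends the encoding of Heljanko and Niemelä (2003). Giordano et al. (2015) obtain completeness for one-way laws by following the Büchi automaton construction during the search. Theorem 2 gives a worst-case bound for general rules instead.

Virtual unrolling of a loop is a known technique for LTL with past operators, and we take it from Biere et al. (2006), together with the encoding of the loop position. There, the number of copies is bounded by the nesting of past operators. Here it depends on recursion. Chomicki (1995) gives depth-bounded evaluation procedures for Datalog with successor functions. Our bound applies in the presence of a periodic reduct, is independent of the loop, and is exponential only in the width. Its proof uses summaries, as in the analysis of pushdown systems (Bouajjani et al. 1997).

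Decidability for two-way rules is not new. Eiter and Šimkus (2009) establish the complexity of bidirectional programs with function symbols. For Temporal Equilibrium Logic, which allows arbitrary temporal formulas, Cabalar and Demri (2011) give an automata construction, and Bozzelli and Pearce (2015) prove that consistency is EXPSPACE-complete. Running such automata on a loop would give an encoding exponential in the whole theory, even at width 0. The translations into standard ASP surveyed by Aguado et al. (2023), and those of Hahn et al. (2026), concern finite traces.

The orders used for Theorem 2 are in the spirit of the $2^{\Theta(n\log n)}$ conversion of two-way alternating automata by Geffert and Okhotin (2014). The marks in that proof are the breakpoints of Miyano and Hayashi (1984). Theorem 3 builds on the simulation of polynomial space by temporal Horn rules (Chomicki and Imieliński 1988). To use only one literal of $F_Q$ for each memory bit, it borrows the pseudo-complements of Berkowitz (1982).

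## Appendix A

This appendix contains the proofs of Proposition 1 and Theorem 1.

*Proof of Proposition 1.* Fix $\sigma$. The first group of rules of $\hat D$ has the same instances as $\Pi$, and the second imposes consistency and totality.

We use the splitting theorem (Lifschitz and Turner 1994). Suppose a set $U$ of atoms contains the body atoms of every rule with head in $U$. Then the answer sets are obtained by taking an answer set of those rules, evaluating the remaining rules on it, and adding an answer set of the result.

Add the new symbols in order of increasing subformulas. At each stage the evaluated rules contain no negation, so each total temporal answer set of $\Pi$ has exactly one expansion. By induction on subformulas, $s_\beta$ holds at $t$ in this expansion iff $\beta$ does. The Boolean cases are immediate. For $\delta=\beta\,\mathcal U^\pi\gamma$, the atom $(u_{\delta,z},t)$ has a finite derivation iff, for some $h\ge t$, the automaton accepts $a_t\dots a_{h-1}$ from $z$, $\gamma$ holds at $h$, and $\beta$ holds at $t,\dots,h-1$.

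The last group of rules therefore selects the extensions. The values of the new symbols at $t$ depend only on the suffix starting at $t$. Hence the expansion of the unfolding of a $k$-loop is periodic with the same $j$ and $p$. ∎

Let $(\sigma,S)$ be a *model* of $\hat D$, meaning that it satisfies all the instances, and let $Q$ be a component. An instance with head in $Q$ is *enabled* if its default-negated literals and its nonrecursive positive literals are satisfied by $S$. Deleting these literals from the enabled instances gives a set $\Gamma_Q$ of definite clauses.

Let $L_Q$ be the least model of $\Gamma_Q$, and let $T_Q=S\cap(Q\times\mathbb N)$. Since $S$ is a model, $T_Q$ is closed under $\Gamma_Q$, so $L_Q\subseteq T_Q$.

**Lemma 1.** *A model is an answer set iff $L_Q=T_Q$ for every component $Q$.*

*Proof.* The set $(S\setminus T_Q)\cup L_Q$ is closed under the reduct. Indeed, a rule with its body in this set has its head in $S$. If that head is in $Q$, the instance is enabled and its recursive body is in $L_Q$, so the head is in $L_Q$. Hence $L_Q=T_Q$ when $S$ is an answer set.

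Conversely, let $M\subseteq S$ be the least model of the reduct. Suppose $M$ contains $T_{Q'}$ for all the other components $Q'$ reachable from $Q$. Then $M$ is closed under $\Gamma_Q$, so it contains $L_Q=T_Q$. Induction on the components gives $M=S$. ∎

In the next two lemmas, the model is the unfolding of a $k$-loop. We fix $Q$ and drop the subscript, and we put $c=k+1=j+p$. For a set $A$ of atoms, $A_t$ is the set of its symbols at time $t$. We write $\Gamma[s,e]$ for the clauses of $\Gamma$ whose atoms all have times in $[s,e]$.

The atoms of a clause belong to at most two consecutive times. Moreover:

**(P)** A clause whose head has time at least $j+1$ is in $\Gamma$ iff its shift by $+p$ is in $\Gamma$.

This is because such a clause can only come from a guarded rule at a time $t\ge j$, and that rule has an enabled instance at $t$ iff it has one at $t+p$.

**Lemma 2.** *If $L_t=T_t$ for all $t\le c$, then $L=T$.*

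*Proof.* Let $t>c$, and assume equality at all earlier times. Put $s=t-p\ge j+1$ and

$$A=\{(q,h)\in T: h<s\}\ \cup\ \{(q,h): h\ge s,\ (q,h+p)\in L\}.$$

By periodicity, $A\subseteq T$. We show that $A$ is closed under $\Gamma$.

Take a clause with body in $A$. Its head is in $T$, so it is in $A$ if its time is less than $s$. Otherwise, by (P), the shifted clause is in $\Gamma$. Body atoms of time at least $s$ are shifted into $L$, by the definition of $A$. The remaining body atoms have time $s-1\ge j$, and they are shifted into $L$ because $T_{s-1}=T_{t-1}=L_{t-1}$. So the shifted head is in $L$, and the head is in $A$.

It follows that $L\subseteq A$. Hence $T_t=T_s=L_s\subseteq A_s=L_t$. ∎

**Lemma 3.** *Every atom of $L$ with time at most $c$ is derivable from $\Gamma[0,c+d_Qp]$.*

*Proof.* A branch of a derivation tree follows a walk in $Q$, and the change of time along the branch is the weight of the walk. If no edge has weight 1, time never increases along a branch, and we are done. Otherwise there are three cases.

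*Case 1: no cycle has positive weight.* Removing cycles from a walk leaves at most $|Q|-1$ edges and does not decrease its weight. So every walk has weight at most $|Q|-1$, and derivations stay within time $c+|Q|-1\le c+d_Qp$.

*Case 2: no cycle has negative weight.* Now every walk has weight at least $-(|Q|-1)$. Let the *rank* of an atom of $L$ be the least height of a derivation tree for it.

Let $t\ge j+|Q|$. All the nodes of a tree for $(q,t)$ have time at least $j+1$, and all the nodes of a tree for $(q,t+p)$ have time at least $j+1+p$. By (P), shifting is a bijection between these two sets of trees. So $(q,t)$ and $(q,t+p)$ have the same rank whenever either is in $L$.

For an atom of $L$ of time at most $c$, choose a tree in which ranks strictly decrease along branches. Put $e=c+|Q|-1\ge j+|Q|$. A branch reaching time $e+|Q|p$ would visit all the times $e,e+p,\dots,e+|Q|p$. Two of these $|Q|+1$ nodes would have the same symbol, and thus the same rank, which is impossible. So the tree stays within time $c+2|Q|p\le c+d_Qp$.

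*Case 3: there are cycles of both signs.* For $X\subseteq F$ and $m\ge0$, define

$$g_m(X)=\{q:\ (q,c)\text{ is derivable from }X\times\{c\}\text{ using }\Gamma[c,c+mp]\}.$$

By (P), replacing $c$ with $c+p$ gives the same function.

*Claim.* Let $(s,e)$ be $(0,c)$ or $(c,c+p)$, and let $I$ be a set of atoms of time $s$. Let $A$ be the closure of $I$ under $\Gamma[s,e]$ and the clauses

$$(q,e)\leftarrow Y\times\{e\}\qquad(Y\subseteq F,\ q\in g_m(Y)).$$

Then $A$ is the set of the atoms of time at most $e$ that are derivable from $I$ using $\Gamma[s,e+mp]$.

Each added clause abbreviates a derivation using $\Gamma[e,e+mp]$, so all the atoms of $A$ are derivable. For the converse, let $Y=F\cap A_e$, and let $A'$ be the closure of $Y\times\{e\}$ under $\Gamma[e,e+mp]$. Then $A'_e=g_m(Y)\subseteq A_e$. Let $A''$ consist of $A'$ and the atoms of $A$ of time less than $e$. It contains $I$, and its atoms of time at most $e$ are in $A$. It remains to show that $A''$ is closed under $\Gamma[s,e+mp]$.

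This is clear for the clauses of $\Gamma[e,e+mp]$. Any other clause has an atom of time less than $e$, so it is in $\Gamma[s,e]$. If its body is in $A''$, then its body and its head are in $A$. A head of time less than $e$ is then in $A''$. If the head has time $e$, some body atom has time $e-1$. The symbol of the head is then in $F$, hence in $Y$, and the head is in $A'$. This proves the claim.

Taking $(s,e)=(c,c+p)$ shows that $g_{m+1}$ is obtained from $g_m$ by an operation that does not depend on $m$. So, once $g_m=g_{m+1}$, the sequence is constant. The sets $\{(X,q):q\in g_m(X)\}$ increase with $m$ and have at most $2^{|F|}|Q|$ elements. Hence the sequence is constant from $m=2^{|F|}|Q|$ on, which is $d_Q$ if $Q$ is critical.

If $Q$ is not critical, every clause has at most one body atom, so a derivation uses at most one element of $X$. Then $g_m$ is determined by its values on the sets with $|X|\le1$. The sequence is therefore constant from $m=(|F|+1)|Q|\le d_Q$ on.

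Finally, take $(s,e)=(0,c)$ and $I=\emptyset$. The atoms of time at most $c$ derivable from $\Gamma[0,c+mp]$ are the same for all $m\ge d_Q$. Since derivations are finite, the lemma follows. ∎

*Proof of Theorem 1.* Once the free choices in (T1) are fixed, the other rules with a head form a stratified program. So each choice yields one answer set if it passes the constraints, and none otherwise. The choices that pass (T1) are the $k$-loops over the symbols of $\hat D$. By periodicity, a $k$-loop passes (T2) iff its unfolding is a model.

Fix such a $k$-loop. The map $(m,i)\mapsto i+mp$ is a bijection from the pairs with $0\le i\le k$ and either $m=0$ or $i\ge j$ onto $\mathbb N$. In a rule of (T3) whose $in$ and $loop$ conditions hold, $(m,i)$ and $(m',i')$ are such pairs and denote consecutive times.

Evaluate all the predicates other than $der$. The rules (T3) for $Q$ become exactly the clauses of $\Gamma_Q$ that come from instances at times up to $k+(d_Q+1)p$. These include $\Gamma_Q[0,c+d_Qp]$. By Lemma 3, the atoms they derive at times up to $c$ are exactly those of $L_Q$.

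The pair $(1,j)$ denotes time $c$, and $S_c=S_j$. So (T4) holds iff $L_Q$ and $T_Q$ agree up to time $c$, for every $Q$. By Lemmas 2 and 1, this is equivalent to the unfolding being an answer set. Proposition 1 now gives item 1.

For item 2, the length of $\hat D$ is polynomial in $|D|$, there are $2k+1$ steps, and $d_Q\le2^{w+1}N^2$ for every $Q$. Part (T1) has size $O((k+1)(N+|\Sigma|^2))$. ∎

## Appendix B

*Proof of Theorem 2, item 1.* By Proposition 1 and Theorem 1, it is enough to obtain a short $k$-loop from an answer set $(\sigma,S)$ of $\hat D$.

A *label* is a triple $(Z,<,E)$, where $Z$ is a set of symbols, $<$ is a linear order on $Z$, and $E\subseteq Z$. There are at most $K=3^NN!$ labels. Given the true literals and an order on them, a rule *supports* its head if its body is true and all its positive body literals precede the head. A label is *initial* if $Z$ satisfies the initial laws and each symbol of $E$ is supported by one of them.

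A *link* from $(Z,<,E)$ to $(Z',<',E')$ consists of an action $a$ and a linear order $\prec$ on $Z\cup\bigcirc Z'$ that induces $<$ and $<'$. Taking $Z\cup\bigcirc Z'$ as the true literals, we require that all the rules with guard $a$ are satisfied, and that each literal of $(Z\setminus E)\cup\bigcirc E'$ is supported by one of them.

A *marked label* also specifies an initial segment $B$ of $(Z,<)$. There are at most $K(N+1)$ marked labels. In a link between marked labels, $B\cup\bigcirc B'$ must be an initial segment of $\prec$.

We first extract a loop. Concatenate finite derivations of all the atoms of $S$ and delete repetitions. This gives a sequence in which each atom has a supporting instance; fix one for each atom. Let $\lambda_t=(S_t,<_t,E_t)$, where $<_t$ is induced by the sequence, and $E_t$ contains the symbols whose instance is an initial law or is at time $t-1$. Then $\lambda_0$ is initial, and the sequence induces a link from each $\lambda_t$ to $\lambda_{t+1}$.

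Some label $\lambda$ occurs infinitely often. Choose $t$ with $\lambda_t=\lambda$, and mark a finite initial part of the sequence containing all the atoms of time $t$. A sufficiently late occurrence of $\lambda$ has no marked atoms. So there is a nonempty path of marked links from $\lambda$ with everything marked to $\lambda$ with nothing marked.

A shortest such path has length $p\le K(N+1)$. A shortest path of unmarked links from $\lambda_0$ to $\lambda$ has length $j<K$. Together they define a $k$-loop with $k+1=j+p<K(N+2)\le3^N(N+2)!$.

We now show that its unfolding is an answer set. The unfolding comes with an infinite sequence of links, with orders $\prec_t$ on the atoms of times $t$ and $t+1$. Consecutive orders agree on their common atoms. All the instances are satisfied, and each atom has a supporting instance. Draw arcs from each atom to the positive body atoms of one such instance. If there is no infinite path, well-founded induction shows that every atom is derivable from the reduct.

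The union of the orders $\prec_t$ is acyclic. Otherwise, take a shortest cycle. It cannot lie within two consecutive times. Let $x$ be an atom on it of greatest time $t$. Its two neighbours have time $t-1$ or $t$, so both relations with $x$ hold in $\prec_{t-1}$. By transitivity $x$ can be bypassed, a contradiction.

An infinite path would thus have distinct atoms, and its times would tend to infinity. For a large $t=j+mp$, it would contain a segment that goes from time $t$ to time $t+p$ and stays in $[t,t+p]$. Consider the marks of this copy of the loop. Each arc of the segment descends in one of $\prec_t,\dots,\prec_{t+p-1}$. Its first atom is marked, so all its atoms are. But no atom of time $t+p$ is marked, a contradiction. ∎

*Proof of Theorem 2, item 2.* We use the usual rule for the lexicographic successor of a permutation $b_1\dots b_n$ of $1,\dots,n$. If the permutation is decreasing, no pair $i<h$ satisfies the following conditions; otherwise exactly one does:

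$$b_{i+1}>\dots>b_n,\qquad b_h>b_i,\qquad b_i>b_{h+1}\ \text{ if }h<n.$$

The successor is obtained by exchanging positions $i$ and $h$, and then reversing the positions after $i$.

For each pair $i<h$ we introduce an action $a$. Let $\rho_a(x)$ be the position to which this operation moves position $x$. Let $J_a$ be the set of the pairs $(x,y)$ such that $b_x>b_y$ is one of the comparisons above. A further action $stop$ moves nothing and has the comparisons $b_1>\dots>b_n$.

The fluents are $u_x$ and $v_x$, for $1\le x\le n$. For all $x$ and $a$, the rules are

$$u_x\leftarrow v_1,\dots,v_x\qquad\qquad\Box([a]u_{\rho_a(x)}\leftarrow u_x)$$

$$\Box\big(v_x\leftarrow \bigcirc v_{\rho_a(x)},\ \{u_y:(x,y)\in J_a\},\ not\ [a]\neg u_1\big),$$

where $\bigcirc v_{\rho_a(x)}$ is omitted if $a=stop$. No negative literal occurs in a head, so $not\ [a]\neg u_1$ just says that $a$ is executed. For each $\sigma$, every atom $(u_x,t)$ or $(v_x,t)$ has exactly one instance in the reduct. There is an extension over $\sigma$ iff all these atoms are derivable.

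Start from the identity permutation and apply the moves of $\sigma$. Let $U(e,t)$ and $V(e,t)$ be the atoms $(u_x,t)$ and $(v_x,t)$, where $x$ is the position of the number $e$ at time $t$.

Suppose there is an extension over $\sigma$. Then $stop$ occurs, since otherwise $V(e,0)$ depends on an infinite chain. Let $t^*$ be its first occurrence. If, at a time $t\le t^*$, the action asserts $e>e'$ while $e<e'$, we obtain the cycle of dependencies

$$V(e,0)\to\dots\to V(e,t)\to U(e',t)\to\dots\to U(e',0)\to V(e,0),$$

and these atoms are not derivable. So all the comparisons up to time $t^*$ are true. The actions therefore enumerate the permutations in lexicographic order, and $t^*=n!-1$. In a $k$-loop, every action that occurs does so by time $k$, so $k\ge n!-1$.

Conversely, take this enumeration followed by $stop$ forever. All the comparisons are true. We show by induction on $e$ that all the atoms $V(e,t)$ and $U(e,t)$ are derivable. The atom $V(e,t)$ needs only atoms $U(e',t)$ with $e'<e$ and, if $t<t^*$, the atom $V(e,t+1)$. So it is derivable for $t\ge t^*$, and then for $t<t^*$ by downward induction. Next, $U(e,0)$ follows from $V(1,0),\dots,V(e,0)$, and it gives all the atoms $U(e,t)$. ∎

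## Appendix C

To prove Theorem 3, we allow a machine to have a *clock* of $m\ge0$ bits. This is a further input $y$ of the circuit, whose value at time $t$ is $t\bmod 2^m$.

**Lemma 4.** *Given a machine with $n\ge1$ bits of memory and a clock of $m$ bits, one can construct in polynomial time a domain description $D$ with one action, no constraints, no default negation, and width*

$$w(n)=n+2\lceil\log_2(n+1)\rceil+1.$$

*If the machine halts, $D$ has a $(2^m-1)$-loop. Otherwise $D$ has no extension.*

*Proof.* The clock uses fluents $y_1,\dots,y_m$, with initial laws $\neg y_i$ and, for all $i$ and all $h<i$, the rules

$$\Box(\bigcirc y_i\leftarrow\neg y_i,y_1,\dots,y_{i-1})\qquad\Box(\bigcirc\neg y_i\leftarrow y_1,\dots,y_i)$$

$$\Box(\bigcirc y_i\leftarrow y_i,\neg y_h)\qquad\Box(\bigcirc\neg y_i\leftarrow\neg y_i,\neg y_h).$$

We call all the other fluents *internal*. They occur only positively, and $\bar x$ denotes a fluent distinct from $x$.

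The fluents $x_1,\dots,x_n$ represent the memory bits equal to 1. For $1\le h\le\lceil\log_2(n+1)\rceil$, the fluents $z_h$ and $\bar z_h$ say that digit $h$ of the number of such bits is 1 or 0, respectively. The $\bar z_h$ hold initially.

The bits equal to 0 are recovered within each state. For $0\le e\le n$, let $\theta_{i,e}$ say that at least $e$ of the $x_h$ with $h\ne i$ hold. Threshold functions have monotone circuits of polynomial size, so these fluents can be defined by polynomially many rules (2) with only simple positive literals. For each $i$ and $e$, a rule derives $\bar x_i$ from $\theta_{i,e}$ and the digit fluents that spell $e$. When the digits spell the actual number of ones, $\bar x_i$ is derived exactly if bit $i$ is 0.

Extend the circuit so that it also computes the number of ones in the new memory. We may assume that it uses AND and NOT gates, and that all its outputs are gates. Each gate has two fluents $g,\bar g$. The inputs are represented by $x_i,\bar x_i$ and by $y_i,\neg y_i$. With $\Box$ understood, the rules are:

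- for $g=g_1\wedge g_2$: $\ g\leftarrow g_1,g_2$, $\ \bar g\leftarrow\bar g_1$ and $\bar g\leftarrow\bar g_2$;
- for $g=\neg g_1$: $\ g\leftarrow\bar g_1$ and $\bar g\leftarrow g_1$;
- for the corresponding output gates $g$: $\ \bigcirc x_i\leftarrow g$, $\ \bigcirc z_h\leftarrow g$ and $\bigcirc\bar z_h\leftarrow\bar g$.

By induction on time, the least model $R$ of the rules given so far records exactly the run of the machine.

Finally, we add an internal fluent $halt$ and the rules

$$\Box(halt\leftarrow g_{stop})\qquad\Box(halt\leftarrow\bigcirc halt)\qquad\Box(\bigcirc halt\leftarrow halt),$$

where $g_{stop}$ is the gate for the stop bit. For each internal fluent $f$, we also add $\Box(f\leftarrow halt)$ and the redundant rule $\Box(halt\leftarrow halt,f)$.

The internal fluents now form a critical component $Q$, and $F_Q$ consists of $halt$ and the fluents $x_i,z_h,\bar z_h$. No other component has an edge of weight 1. So the width is $w(n)$.

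There is no default negation, so the least model is the only candidate for an extension. If the machine does not halt, $R$ is closed under all the rules. It contains neither $halt$ nor $\neg halt$, so it is not total. If the machine halts, $halt$ is derived at some time, and hence at all times. The least model then consists of the clock and of all the internal fluents at all times. It is consistent and total, and it has period $2^m$ from time 0. ∎

*Proof of Theorem 3.*

(1) Apply Lemma 4, with $m=0$, to a counter that stops at $1^n$. The resulting $D$ has a 0-loop. With depth $d$, part (T3) of $tr_0(D)$ uses only instances at times up to $d+1$. If $d+1<2^n-1$, then $R$ is closed under these instances. So $der(halt,0,0)$ is not derived, and the loop is rejected. Hence we need $d\ge2^n-2$. Finally, $2^{w}\le8(n+1)^2\,2^n\le8w^2\,2^n$.

(2) For a deterministic Turing machine working in polynomial space on a given input, the step function is computed by a circuit of polynomial size. Encode configurations so that the initial one is $0^n$, and let the stop bit signal acceptance. Lemma 4 with $m=0$ gives hardness. The second statement follows because the existence of an answer set of a ground normal program is in NP.

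(3) Apply Lemma 4 with $m=0$, and then the translation. As $w=n+O(\log n)$, this takes time $2^{(1-\varepsilon)n}s^{O(1)}$. Guess an answer set of the resulting program and verify it by computing the least model of the reduct. The least model of a ground definite program can be computed in linear time (Dowling and Gallier 1984), so the bound is preserved.

(4) Let $\varphi$ be a circuit of size $s\ge v$ with $v$ inputs. Take the least $n\ge1$ such that $n-1+m\ge v$, where $m=\lfloor\gamma w(n)\rfloor$. Increasing $n$ by 1 increases $w(n)$ by at most 3. Hence $n+m=v+O(1)$ and $w(n)+m=v+O(\log v)$. Add unused inputs to $\varphi$, so that it has $n-1+m$ of them.

Consider a machine whose memory consists of a counter of $n-1$ bits and a flag. At each step it evaluates $\varphi$ on the counter and the clock, and it sets the flag permanently if the result is true. It increments the counter when all the clock bits are 1. It stops when all the counter and clock bits are 1, the flag is not set, and the current result is false. This machine halts iff $\varphi$ is unsatisfiable.

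Apply Lemma 4, and then the translation with $k=2^m-1$. Since $2^w(k+1)=2^v v^{O(1)}$, this takes time $2^{(1-\varepsilon)v}s^{O(1)}$. Guessing and verifying an answer set, as in item 3, gives the required algorithm. ∎
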